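\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bg}{\bm{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmax}{arg\,max}

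\title{Spectrum-Optimal Primal-Dual Methods\\ with Matrix-Valued Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the Fenchel-oracle complexity of convex optimization with linear equality constraints, for every constraint matrix $A$ and every H\"older exponent $\nu\in[0,1]$, up to absolute constants.
The classical rate $\norm{A}^{1+\nu}T^{-(1+3\nu)/2}$ remains valid when $\norm{A}$ is replaced by the $T$-th entropy number of $A$.
A deterministic primal-dual method with matrix-valued step-sizes attains this rate, with no logarithmic loss and no knowledge of the spectrum or the smoothness.
No randomized method does better, even one designed for the given matrix.
For example, if the singular values decay like $j^{-a}$, the optimal nonsmooth and smooth rates are $T^{-1/2-a}$ and $T^{-2-2a}$, in place of $T^{-1/2}$ and $T^{-2}$.
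The upper bound extends to general convex constraints and arbitrary primal norms.
\end{abstract}

\section{Introduction}

We study the constrained convex program
\begin{equation}\label{eq:P}\tag{P}
  f_\star=\min_{x\in\X} f(x)\quad\text{s.t.}\quad Ax-b\in\K .
\end{equation}
Here $\X\subseteq\R^p$ and $\K\subseteq\R^n$ are compact convex sets, $A\in\R^{n\times p}$, $b\in\R^n$, and $f$ is a closed proper convex function.
The problem is accessed through a Fenchel-type oracle, which minimizes the Lagrangian for a given multiplier.

Prakhya, Wang and Yurtsever~\cite{PWY26} showed that scalar AdaGrad step-sizes in the dual give primal and dual rates of $\widetilde{\mathcal O}(T^{-1/2})$ in general and, with acceleration, $\mathcal O(T^{-2})$ when the dual is smooth.
Such bounds see $A$ only through a Lipschitz or smoothness constant, hence through its largest singular value.
The authors proposed matrix-valued step-sizes as a way to benefit from the geometry of ill-conditioned duals.
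We ask how large this benefit can be:
\begin{center}
\emph{What is the best possible rate for a given constraint matrix,\\ and can one adaptive method attain it for all matrices?}
\end{center}

We answer both questions.
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, padded with zeros, and put
\begin{equation}\label{eq:eT}
  e_T(A)=\max_{k\ge1}\,\bigl(2^{-T}\sigma_1\cdots\sigma_k\bigr)^{1/k}.
\end{equation}
Up to a factor of $6$, this is the entropy number of $A$: the least radius for which $2^T$ balls cover the image of the unit ball~\cite{GKS87}.
Suppose that the constraints are equalities, the oracle is $\nu$-H\"older with constant $M$, and a dual solution has norm at most $R/2$.
Then the optimal error after $\Theta(T)$ oracle calls is
\[
  \frac{M\,\bigl(R\,e_T(A)\bigr)^{1+\nu}}{T^{(1+3\nu)/2}} .
\]
Our method, \emph{Primal-Dual AdaMetric}, attains this error without being given $A$, $M$ or $\nu$ (Theorem~\ref{thm:upper}).
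The matching lower bound holds for each matrix separately (Theorem~\ref{thm:lower}).
Spectral decay therefore improves the exponent of the rate.
The subgradient rate, the accelerated rate and the linear rate of cutting-plane methods are all special cases of this formula.

\paragraph{Related works.}
Universal methods attain the H\"older rates $T^{-(1+3\nu)/2}$ without knowing $\nu$~\cite{Nes15,Lan15}, and Yurtsever et al.~\cite{YTC15} brought them to \eqref{eq:P}.
These rates are optimal in high dimension when only a scalar regularity constant is prescribed~\cite{NY83,GN15}.
The guarantees for AdaGrad-type matrix step-sizes~\cite{DHS11,Kov26} improve the constants and keep the exponents.
Cutting-plane methods converge linearly at a speed set by the dimension~\cite{NY83,TKE88}, and accuracy certificates turn their output into primal solutions~\cite{NOR10}.
Methods that cover both the low- and the high-dimensional regime appear in~\cite{RN23,AllDim26}.

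Rates that depend on the whole spectrum are classical for conjugate gradients on quadratics~\cite{AL86}.
Liu et al.~\cite{LZX23} exploit spectral decay for quadratics and for objectives with Lipschitz Hessians.
Li and Siegel~\cite{LS24} bound the error of greedy approximation by entropy numbers.
Recent work on mismatched geometries~\cite{BGMM26,LGD26} studies optimization over an $\ell_p$ ball when regularity is measured in another norm.
After the substitution $u=A^\top\lambda$, our dual problem has a similar form, with an arbitrary ellipsoid as its domain.
We know of no earlier result that determines the complexity for every spectrum, even for $\nu\in\{0,1\}$ and a known matrix.

Our method borrows several ideas.
It localizes the solution as in the inscribed ellipsoid method~\cite{TKE88}, with volume replaced by the Gaussian relative entropy used in confidence-weighted learning~\cite{DCP08,CMP09}.
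Its query points follow accelerated level methods~\cite{Lan15}.
Its step-size matrix is updated by Shor's dilation along subgradient differences~\cite{Sho85}, and we count dilations by a determinant argument of the kind used for kernel bandits~\cite{SKKS10}.
The lower bound combines nested one-dimensional instances~\cite{NY83,BGP17} with local smoothing~\cite{GN15}.

\section{Algorithms and Main Results}\label{sec:main}

We use the dual formulation of~\cite{YTC15,PWY26}:
\begin{equation}\label{eq:D}\tag{D}
  g_\star=\min_{\lambda\in\R^n} g(\lambda),\qquad
  g(\lambda)=\max_{x\in\X}\{-\ip{\lambda}{Ax}-f(x)\}+\ip{\lambda}{b}+\max_{r\in\K}\ip{\lambda}{r}.
\end{equation}
We suppose that \eqref{eq:P} is feasible, that $f_\star=-g_\star$, and that \eqref{eq:D} has a solution $\lambda_\star$.
An \emph{oracle call} at $\lambda$ returns maximizers $x^*(\lambda)$ and $r^*(\lambda)$ in \eqref{eq:D}, the value $f(x^*(\lambda))$, and the subgradient
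\[
  \bg(\lambda)=b+r^*(\lambda)-Ax^*(\lambda)\in\partial g(\lambda).
\]
For a query point $\lambda_i$, write $x_i=x^*(\lambda_i)$, $\bg_i=\bg(\lambda_i)$ and $\ell_i(\lambda)=\ip{\bg_i}{\lambda}-f(x_i)$.
Then $\ell_i\le g$, with equality at $\lambda_i$.
Unmarked norms are Euclidean, $\norm{a}_Q=(a^\top Qa)^{1/2}$, and $\log$ is the natural logarithm.

\begin{definition}
For $R>0$, the \emph{primal-dual gap} of $(x,\lambda)\in\X\times\R^n$ is
\[
  \gap_R(x,\lambda)=f(x)+R\dist(Ax-b,\K)+g(\lambda).
\]
\end{definition}

The definition of $g(\lambda_\star)$ gives $f(x)-f_\star\ge-\norm{\lambda_\star}\dist(Ax-b,\K)$.
Hence, if $R\ge2\norm{\lambda_\star}$, then $\gap_R(x,\lambda)\le\epsilon$ implies
\begin{equation}\label{eq:three}
  g(\lambda)-g_\star\le\epsilon,\qquad |f(x)-f_\star|\le\epsilon,\qquad \dist(Ax-b,\K)\le 2\epsilon/R .
\end{equation}

\begin{assumption}\label{ass}
For some norm $\norm{\cdot}_\X$ on $\R^p$ with dual norm $\norm{\cdot}_{\X^*}$, some $\nu\in[0,1]$ and some $M>0$,
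\[
  \norm{x^*(\lambda)-x^*(\lambda')}_\X\le M\norm{A^\top(\lambda-\lambda')}_{\X^*}^{\nu}\qquad\text{for all }\lambda,\lambda'\in\R^n .
\]
\end{assumption}

Every instance satisfies this with $\nu=0$ and $M\ge\diam\X$, where $0^0=1$.
If $f$ is $\mu$-strongly convex on $\X$, it holds with $\nu=1$ and $M=1/\mu$.

\begin{definition}
Let $\vol(z_1,\dots,z_k)$ be the square root of the Gram determinant of $z_1,\dots,z_k$.
For a compact set $\mathcal Z\subseteq\R^n$, define
\[
  e_T(\mathcal Z)=\sup_{k\ge1}\ \sup_{z_1,\dots,z_k\in\mathcal Z}\bigl(2^{-T}\vol(z_1,\dots,z_k)\bigr)^{1/k}.
\]
Let $\mathcal A=\{Ax:\norm{x}_\X\le1\}$ and $e_T(A)=e_T(\mathcal A)$.
For the Euclidean norm, this agrees with~\eqref{eq:eT}.
\end{definition}

Our results are stated in terms of
\begin{equation}\label{eq:rate}
  \E_T=\frac{M\,(R\,e_T(A))^{1+\nu}}{T^{(1+3\nu)/2}}+\frac{R\,e_T(\K-\K)}{\sqrt T},
  \qquad N(\epsilon)=\min\{T\ge1:\E_T\le\epsilon\}.
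\end{equation}
The second term of $\E_T$ vanishes for equality constraints.
Since $\sqrt T\,\E_T$ is nonincreasing, changing $\epsilon$ by a constant factor changes $N(\epsilon)$ by at most a constant factor.

\subsection{Primal-Dual AdaMetric}

The method keeps a step-size matrix $Q_t$ and a Gaussian distribution on $\R^{n+1}$.
The mean $\zeta=(z,\theta)$ of the Gaussian consists of a dual point $z$ and a momentum parameter $\theta$.
For a horizon $T$, set $\tau=R/\sqrt T$ and $\Sigma_0=\diag(\tau^2I_n,1)$.
For $\Sigma\succ0$ and $\theta>0$, define
\begin{equation}\label{eq:Phi}
  \Phi(\zeta,\Sigma)=\frac12\Bigl[\zeta^\top\Sigma_0^{-1}\zeta+\tr(\Sigma_0^{-1}\Sigma)-(n+1)-\log\det(\Sigma_0^{-1}\Sigma)\Bigr]+\sqrt{T/\theta}.
\end{equation}
The first term is the relative entropy of $\mathcal N(\zeta,\Sigma)$ with respect to $\mathcal N(0,\Sigma_0)$.
The second forces $\theta$ to be large whenever the gap is large.
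It replaces a line search, or a search for $g_\star$, and so avoids the logarithmic factors these would cost.

\begin{algo}[Primal-Dual AdaMetric]\label{alg}
The input is $R>0$, $\epsilon>0$ and an integer $T\ge16$.
Set $\kappa=T\epsilon/2$ and $Q_1=\tau^2I_n$.
Call the oracle at $\lambda_0=\hat\lambda_1=0$ and set $m_0=\tau\norm{\bg_0}$.
Write $a_i=(\bg_i,\kappa)\in\R^{n+1}$.
For $t=1,\dots,500T$:
\begin{enumerate}[leftmargin=2em,itemsep=2pt]
\item Set $U_t=g(\hat\lambda_t)$ and compute, over probability vectors $\pi$,
\[
  V_t=\max_{\pi}\Bigl\{-\sum_{i<t}\pi_if(x_i)-R\,\Bigl\|\sum_{i<t}\pi_i\bg_i\Bigr\|\Bigr\}.
\]
If $U_t-V_t\le\epsilon$, \textbf{return} $\hat\lambda=\hat\lambda_t$ and $\bar x=\sum_{i<t}\pi_ix_i$ for a maximizing $\pi$.
\item Let $(\zeta_t,\Sigma_t)$, with $\zeta_t=(z_t,\theta_t)$, minimize $\Phi$ over the set $\F_t$ defined by
\begin{equation}\label{eq:master}
  1/T\le\theta\le1,\qquad \ell_i(z)+\kappa\theta+\norm{a_i}_\Sigma\le U_t+m_i\quad(0\le i<t).
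\end{equation}
\item Call the oracle at $\lambda_t=(1-\theta_t)\hat\lambda_t+\theta_tz_t$ and set $m_t=\norm{\bg_t}_{Q_t}$.
\item Call the oracle at $\lambda_t^+=\lambda_t-\theta_tQ_t\bg_t/m_t$, with $\lambda_t^+=\lambda_t$ if $m_t=0$.
Let $\hat\lambda_{t+1}$ be whichever of $\hat\lambda_t$ and $\lambda_t^+$ has the smaller value of $g$.
\item If
\begin{equation}\label{eq:test}
  g(\lambda_t^+)\le g(\lambda_t)-\theta_tm_t+\kappa\theta_t^2/2,
\end{equation}
set $Q_{t+1}=Q_t$.
Otherwise perform a \emph{dilation}:
\[
  w_t=\bg(\lambda_t^+)-\bg_t,\qquad Q_{t+1}=Q_t-\frac{Q_tw_tw_t^\top Q_t}{2\,w_t^\top Q_tw_t}.
\]
\end{enumerate}
\end{algo}

\begin{theorem}[Primal-Dual AdaMetric]\label{thm:upper}
Fix $R,\epsilon>0$, and run Algorithm~\ref{alg} with $T=16,32,64,\dots$ until it returns.
The output satisfies $\gap_R(\bar x,\hat\lambda)\le\epsilon$.
For every norm, $\nu$ and $M$ for which Assumption~\ref{ass} holds, the total number of oracle calls is at most $C\,N(\epsilon)$, where $C$ is an absolute constant.
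\end{theorem}

The theorem holds for any $R$.
If no bound on $\norm{\lambda_\star}$ is available, double $R$ until the observed feasibility gap is at most $\epsilon$.
This happens once $R\ge1+\norm{\lambda_\star}$, and $f(\bar x)-f_\star\le\epsilon$ holds after every run.

Step~2 is a convex program in $(\zeta,\Sigma^{1/2})$.
Its constraints involve only the marginal of the Gaussian on $\operatorname{span}\{\bg_i:i<t\}\times\R$.
By the chain rule for relative entropy, the Gaussian can be taken equal to the prior on the orthogonal complement.
Steps~1 and~2 are therefore convex programs with $\mathcal O(t^2)$ variables, whatever $n$ and $p$ are.
We count oracle calls and take these programs to be solved exactly.

\subsection{Optimality for Every Constraint Matrix}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property.
Let $\norm{\cdot}_\X$ be Euclidean and $\K=\{0\}$.
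Fix $A\ne0$, $\nu\in[0,1]$, $M,R>0$ and $T\ge1$.
Consider any randomized method that knows these data, learns about $f$ and $\X$ through at most $T$ oracle calls, and outputs $\hat\lambda$.
Then some instance with matrix $A$, $b=0$ and $\norm{\lambda_\star}\le R/2$ satisfies Assumption~\ref{ass}, and on it, with probability at least $1/3$,
\[
  g(\hat\lambda)-g_\star\ge c\,\E_{96(T+1)} .
\]
If $\ker A\ne\{0\}$, the instance can be chosen so that, on the same event, every convex combination $\bar x$ of the points returned by the oracle also satisfies
\[
  f(\bar x)-f_\star+R\norm{A\bar x-b}\ge c\,\E_{96(T+1)} .
\]
\end{theorem}

Together with \eqref{eq:three} and the remark after \eqref{eq:rate}, the two theorems settle the equality-constrained Euclidean case.
For every $A$, $\nu$, $M$, $R$ and $\epsilon$, the number of oracle calls needed to guarantee $\gap_R\le\epsilon$ is $\Theta(N(\epsilon))$, with absolute constants.

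\section{Examples}

\paragraph{Decaying spectra.}
Table~\ref{tab} evaluates $\E_T$ for equality constraints and the Euclidean norm.
If $\sigma_j\le j^{-a}$, then $k!\ge(k/e)^k$ gives
\[
  e_T(A)\le\max_k2^{-T/k}(e/k)^a\le T^{-a}\sup_{x>0}\,(ex)^a2^{-x}.
\]
Conversely, the choice $k=T$ in \eqref{eq:eT} always gives $e_T(A)\ge\sigma_T/2$.
The Frobenius row follows from $\sigma_j\le\norm{A}_F/\sqrt j$.
The geometric row follows from $(T\log2)/k+ak/2\ge\sqrt{aT}$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Constraint matrix & $e_T(A)$ & Nonsmooth ($\nu=0$) & Smooth ($\nu=1$)\\
\midrule
$\norm{A}\le1$ & $1$ & $T^{-1/2}$ & $T^{-2}$\\
$\norm{A}_F\le1$ & $T^{-1/2}$ & $T^{-1}$ & $T^{-3}$\\
$\sigma_j\le j^{-a}$ & $T^{-a}$ & $T^{-1/2-a}$ & $T^{-2-2a}$\\
$\sigma_j\le e^{-aj}$ & $e^{-\sqrt{aT}}$ & $T^{-1/2}e^{-\sqrt{aT}}$ & $T^{-2}e^{-2\sqrt{aT}}$\\
$\norm{A}\le1$, rank $d$ & $2^{-T/d}$ & $T^{-1/2}\,2^{-T/d}$ & $T^{-2}\,4^{-T/d}$\\
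\bottomrule
\end{tabular}
\caption{Upper bounds on the gap after $\mathcal O(T)$ oracle calls, for $M=R=1$, up to constants that depend only on $a$. The first row gives the exponents of~\cite{PWY26}.}
\label{tab}
\end{table}

In the first three rows, the target accuracy can be dispensed with.
Running the method for $\epsilon=1,\frac12,\frac14,\dots$ costs a geometric sum of oracle calls, so the stated rates hold at all times.

\paragraph{Mixed regimes.}
If $\K$ has more than one point, then $\partial g(0)$ contains a translate of $\K$.
The dual is then never smooth, however regular $f$ is, and guarantees that require a smooth dual do not apply.
Theorem~\ref{thm:upper} shows that the two sources of difficulty only add.
Suppose that $f$ is $\mu$-strongly convex and $\K$ has affine dimension $d\ge1$.
Then $e_T(\K-\K)\le2^{-T/d}\diam\K$, and the method stops after
\[
  \mathcal O\Bigl(\frac{R\norm{A}}{\sqrt{\mu\epsilon}}+d\log\Bigl(2+\frac{R\diam\K}{\epsilon}\Bigr)\Bigr)
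\]
oracle calls.
Spectral decay reduces the first term further.

\section{Conclusion}

The entropy numbers of the constraint matrix determine the Fenchel-oracle complexity of equality-constrained convex optimization, and adapting to them costs only a constant factor.
The result concerns oracle calls, and we have not optimized its constants or tested the method numerically.
Unlike the methods of~\cite{PWY26}, ours evaluates $f$ at the oracle outputs and solves auxiliary programs whose size grows with the iteration count.
It remains open whether rank-one updates alone can attain the same rates, and whether the upper bound is sharp for non-Euclidean primal norms.

\appendix

\section{Supplementary Analysis}

\subsection{Proofs of Preliminary Results}

Write $h_{\mathcal Z}$ for the support function of a set $\mathcal Z$, and put $\mathcal R=\K-\K$.

\begin{lemma}[Linearization error]\label{lem:breg}
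Under Assumption~\ref{ass}, for all $\lambda,u\in\R^n$,
\[
  g(\lambda+u)-g(\lambda)-\ip{\bg(\lambda)}{u}\le M\,h_{\mathcal A}(u)^{1+\nu}+h_{\mathcal R}(u).
\]
\end{lemma}

\begin{proof}
By convexity, the left side is at most
\[
  \ip{\bg(\lambda+u)-\bg(\lambda)}{u}=\ip{x^*(\lambda)-x^*(\lambda+u)}{A^\top u}+\ip{r^*(\lambda+u)-r^*(\lambda)}{u}.
\]
Now use Assumption~\ref{ass} and $h_{\mathcal A}(u)=\norm{A^\top u}_{\X^*}$.
\end{proof}

\begin{lemma}[Determinants]\label{lem:det}
If $z_1,\dots,z_J\in\mathcal Z$ and $c\ge0$, then
\[
  \det\Bigl(I+c\sum_jz_jz_j^\top\Bigr)\le4^T\bigl(1+c\,e_T(\mathcal Z)^2\bigr)^J .
\]
If $X,Y\succeq0$, then $\det(I+X+Y)\le\det(I+X)\det(I+Y)$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the Gram matrix of the $z_j$.
The first determinant equals $\det(I+c\Gamma)=\sum_Sc^{|S|}\det\Gamma_{SS}$, where $S$ ranges over the subsets of $\{1,\dots,J\}$.
By definition, $\det\Gamma_{SS}\le4^Te_T(\mathcal Z)^{2|S|}$, and the binomial theorem gives the first claim.
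For the second, write $\det(I+X+Y)=\det(I+X)\det(I+Y^{1/2}(I+X)^{-1}Y^{1/2})$ and use $(I+X)^{-1}\preceq I$.
\end{proof}

We join two pairs $(\zeta,\Sigma)$ and $(\zeta',\Sigma')$ by the following path.
Let $L=\Sigma^{1/2}$, $W=(L^{-1}\Sigma'L^{-1})^{1/2}$ and $W_s=(1-s)I+sW$, and set
\begin{equation}\label{eq:path}
  \zeta(s)=(1-s)\zeta+s\zeta',\qquad \Sigma(s)=LW_s^2L\qquad(0\le s\le1).
\end{equation}
The three functions
\begin{gather*}
  \norm{a}_{\Sigma(s)}=\norm{W_sLa},\qquad
  \tr(\Sigma_0^{-1}\Sigma(s))=\norm{W_sL\Sigma_0^{-1/2}}_F^2,\\
  -\tfrac12\log\det\Sigma(s)=-\log\det L-\log\det W_s
\end{gather*}
are convex in $s$.
Hence every term of $\Phi$ and every constraint in \eqref{eq:master} is convex along the path.

The next lemma is the Gaussian counterpart of the volume reduction inequality for inscribed ellipsoids~\cite{TKE88}.

\begin{lemma}[Central cuts]\label{lem:cut}
Let $(\zeta,\Sigma)$ minimize $\Phi$ over $\F_t$, and let $(\zeta',\Sigma')\in\F_t$.
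If $\ip{a}{\zeta-\zeta'}\ge\norm{a}_{\Sigma'}$ for some $a\ne0$, then $\Phi(\zeta',\Sigma')\ge\Phi(\zeta,\Sigma)+1/9$.
\end{lemma}

\begin{proof}
Denote the two values by $\Phi$ and $\Phi'$.

Suppose first that $\norm{a}_{\Sigma'}\le\norm{a}_\Sigma/2$.
This says $\norm{WLa}\le\norm{La}/2$, so $W$ has an eigenvalue at most $1/2$.
The path \eqref{eq:path} stays in $\F_t$, so the objective has a nonnegative derivative at $s=0$.
Every term of the objective lies above its tangent at $s=0$.
Keeping only the excess of the log-determinant term at $s=1$, we get
\[
  \Phi'-\Phi\ge\sum_j(\omega_j-1-\log\omega_j)\ge\log2-\tfrac12>\tfrac19,
\]
where $\omega_j$ are the eigenvalues of $W$.

Suppose now that $\norm{a}_{\Sigma'}>\norm{a}_\Sigma/2$.
Put $\bar\zeta=(\zeta+\zeta')/2$, $d=(\zeta-\zeta')/2$ and $G=LWL$.
By Cauchy--Schwarz and $W\preceq(I+W^2)/2$,
\begin{equation}\label{eq:gm}
  v^\top Gv\le\norm{v}_\Sigma\norm{v}_{\Sigma'}\ \ \text{for all }v,\qquad
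  G\preceq\frac{\Sigma+\Sigma'}2,\qquad
  \det G=\sqrt{\det\Sigma\,\det\Sigma'} .
\end{equation}
We claim that $(\bar\zeta,G+dd^\top)\in\F_t$.
The bounds on $\theta$ are preserved by averaging.
Fix $i<t$, and let $\varrho$ and $\varrho'$ be the values of $U_t+m_i-\ell_i(z)-\kappa\theta$ at $\zeta$ and $\zeta'$.
Then $\varrho\ge\norm{a_i}_\Sigma$ and $\varrho'\ge\norm{a_i}_{\Sigma'}$, so
\[
  \Bigl(\frac{\varrho+\varrho'}2\Bigr)^2=\varrho\varrho'+\ip{a_i}{d}^2\ge a_i^\top(G+dd^\top)a_i .
\]
This proves the claim.

The sum $\bar\zeta^\top\Sigma_0^{-1}\bar\zeta+d^\top\Sigma_0^{-1}d$ is the average of $\zeta^\top\Sigma_0^{-1}\zeta$ and $\zeta'^\top\Sigma_0^{-1}\zeta'$.
Together with \eqref{eq:gm} and the convexity of $\theta^{-1/2}$, this gives
\[
  \Phi\le\Phi(\bar\zeta,G+dd^\top)\le\frac{\Phi+\Phi'}2-\frac12\log(1+d^\top G^{-1}d).
\]
Finally,
\[
  d^\top G^{-1}d\ge\frac{\ip{a}{d}^2}{a^\top Ga}\ge\frac{\norm{a}_{\Sigma'}}{4\norm{a}_\Sigma}\ge\frac18 .
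\]
Hence $\Phi'-\Phi\ge\log(9/8)>1/9$.
\end{proof}

\subsection{Analysis of Primal-Dual AdaMetric}

We first justify the stopping rule.
We then divide the iterations into three types and show that each occurs $\mathcal O(T)$ times.

\begin{proposition}[Primal recovery]\label{prop:rec}
We have $V_t=\min_{\norm{\lambda}\le R}\max_{i<t}\ell_i(\lambda)$.
Any pair returned by Algorithm~\ref{alg} satisfies $\gap_R(\bar x,\hat\lambda)\le\epsilon$.
\end{proposition}

\begin{proof}
The first claim is the minimax theorem for $\sum_i\pi_i\ell_i(\lambda)$.
For the second, let $\bar r=\sum_i\pi_ir^*(\lambda_i)\in\K$.
Then $\sum_i\pi_i\bg_i=b+\bar r-A\bar x$.
By convexity of $f$, we get $f(\bar x)+R\dist(A\bar x-b,\K)\le-V_t$.
Adding $g(\hat\lambda)=U_t$ completes the proof.
\end{proof}

\begin{lemma}[Dilations]\label{lem:dil}
Every dilation is well defined, satisfies $0\prec Q_{t+1}\preceq Q_t$, and halves $\det Q_t$.
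If $\epsilon\ge128\,\E_T$, a run of Algorithm~\ref{alg} performs at most $8T$ dilations.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:test} fails at iteration $t$, so that $m_t>0$.
Let
\[
  D(u)=g(\lambda_t+u)-g(\lambda_t)-\ip{\bg_t}{u},\qquad u_t=\lambda_t^+-\lambda_t,\qquad \delta=\kappa\theta_t^2/2=T\epsilon\theta_t^2/4 .
\]
We have $\ip{\bg_t}{u_t}=-\theta_tm_t$ and $\norm{u_t}_{Q_t^{-1}}=\theta_t$.
The failure of \eqref{eq:test} says that $D(u_t)>\delta$.
Since $w_t\in\partial D(u_t)$,
\begin{equation}\label{eq:sep}
  D(u)\le\delta\quad\Longrightarrow\quad\ip{w_t}{u}<\ip{w_t}{u_t}\le\theta_t\norm{w_t}_{Q_t}.
\end{equation}
Taking $u=0$ shows that $w_t\ne0$.
With $q_t=w_t/\norm{w_t}_{Q_t}$, the Sherman--Morrison formula gives $Q_{t+1}^{-1}=Q_t^{-1}+q_tq_t^\top$.
Since $q_t^\top Q_tq_t=1$, the first assertion follows.

Next put $\alpha=T^{-1}(8MT/\epsilon)^{1/(1+\nu)}$ and $\beta=8/\epsilon$.
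We show that $q_t\in\alpha\mathcal A+\beta\mathcal R$.
Let $v$ satisfy $\alpha h_{\mathcal A}(v)+\beta h_{\mathcal R}(v)\le1$.
By Lemma~\ref{lem:breg} and $\theta_tT\ge1$,
\[
  D(\theta_tv)\le M\Bigl(\frac{\theta_t}{\alpha}\Bigr)^{1+\nu}+\frac{\theta_t}{\beta}
  =\frac{\epsilon}{8T}\bigl[(\theta_tT)^{1+\nu}+\theta_tT\bigr]\le\frac{\epsilon(\theta_tT)^2}{4T}=\delta .
\]
Thus \eqref{eq:sep} gives $\ip{q_t}{v}\le1$.
The set $\alpha\mathcal A+\beta\mathcal R$ is compact and convex and contains $0$, so it contains $q_t$ by the bipolar theorem.

Write $q_t=\alpha q_t'+\beta q_t''$ with $q_t'\in\mathcal A$ and $q_t''\in\mathcal R$.
Then $q_tq_t^\top\preceq2\alpha^2q_t'q_t'^\top+2\beta^2q_t''q_t''^\top$.
After $J$ dilations, Lemma~\ref{lem:det} gives
\[
  2^J=\det\Bigl(I+\tau^2\sum q_tq_t^\top\Bigr)\le16^T\bigl(1+2\tau^2\alpha^2e_T(\mathcal A)^2\bigr)^J\bigl(1+2\tau^2\beta^2e_T(\mathcal R)^2\bigr)^J .
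\]
The hypothesis $\epsilon\ge128\,\E_T$ yields
\[
  \bigl(\tau\alpha\,e_T(\mathcal A)\bigr)^{1+\nu}=\frac8\epsilon\cdot\frac{M(R\,e_T(A))^{1+\nu}}{T^{(1+3\nu)/2}}\le\frac1{16},
  \qquad \tau\beta\,e_T(\mathcal R)\le\frac1{16}.
\]
So $\tau\alpha\,e_T(\mathcal A)$ and $\tau\beta\,e_T(\mathcal R)$ are both at most $1/4$.
Therefore $2^J\le16^T(9/8)^{2J}\le16^T2^{J/2}$, which gives $J\le8T$.
\end{proof}

Let $k_t=(U_t-V_t)/\epsilon$.
This sequence is nonincreasing, and the algorithm continues as long as $k_t>1$.
Split the objective as $\Phi=\Phi_0+\psi(\theta)$, where $\psi(\theta)=\sqrt{T/\theta}+\theta^2/2$.
The function $\Phi_0$ is nonnegative, does not depend on $\theta$, and is convex along the paths \eqref{eq:path}.

\begin{lemma}[The localization problem]\label{lem:master}
If $k_t>1$, the minimum in Step~2 is attained.
If also $\epsilon\ge128\,\E_T$, then
\begin{enumerate}[label=(\roman*),itemsep=0pt]
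\item $\Phi(\zeta_t,\Sigma_t)\le5T$;
\item $\theta_t<1$ implies $k_t\le15(\theta_tT)^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:rec}, some $z^\circ$ with $\norm{z^\circ}\le R$ satisfies $\ell_i(z^\circ)\le V_t$ for all $i<t$.
Let $\Sigma^\circ=\diag(Q_t,T^{-2})$.
The matrices $Q_i$ decrease, so $\norm{a_i}_{\Sigma^\circ}\le\norm{\bg_i}_{Q_t}+\kappa/T\le m_i+\epsilon/2$.
For every $\theta\le k_t/T$ and $i<t$, it follows that
\begin{equation}\label{eq:comp}
  \ell_i(z^\circ)+\kappa\theta+\norm{a_i}_{\Sigma^\circ}\le V_t+\frac{k_t\epsilon}2+\frac\epsilon2+m_i\le U_t+m_i .
\end{equation}
In particular, $((z^\circ,1/T),\Sigma^\circ)\in\F_t$.
The sublevel sets of $\Phi$ in $\F_t$ are compact, so a minimizer exists.

Now let $\epsilon\ge128\,\E_T$.
Since $\Sigma^\circ\preceq\Sigma_0$ and $T\ge16$, Lemma~\ref{lem:dil} gives
\[
  \Phi_0(z^\circ,\Sigma^\circ)\le\tfrac12\bigl[T+8T\log2+2\log T\bigr]\le3.5\,T .
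\]
Adding $\psi(1/T)\le1.5\,T$ proves (i).

For (ii), put $y=\theta_tT\ge1$.
We may assume that $k_t>y$.
Consider the path \eqref{eq:path} from $(\zeta_t,\Sigma_t)$ to $((z^\circ,k_t/T),\Sigma^\circ)$.
By \eqref{eq:comp} and $\theta_t<1$, an initial part of this path lies in $\F_t$.
The derivative of $\Phi$ at $s=0$ is therefore nonnegative.
By convexity and $\Phi_0\ge0$, the derivative of $\Phi_0$ there is at most $3.5\,T$.
Hence
\[
  -\psi'(\theta_t)\,\frac{k_t-y}{T}\le3.5\,T .
\]
Because $T\ge16$ and $\theta_t\le1$,
\[
  -\psi'(\theta_t)=\tfrac12\sqrt T\,\theta_t^{-3/2}-\theta_t\ge\tfrac14\sqrt T\,\theta_t^{-3/2}=\tfrac14T^2y^{-3/2}.
\]
Thus $k_t\le y+14y^{3/2}\le15y^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:dil} and~\ref{lem:master}, every run is well defined.
By Proposition~\ref{prop:rec}, any output has gap at most $\epsilon$.
We show that a run with $\epsilon\ge128\,\E_T$ returns.

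Suppose instead that $k_t>1$ for all $t\le500T$.
Each iteration $t<500T$ either performs a dilation or satisfies \eqref{eq:test}.
In the second case, call it a \emph{cut} if
\begin{equation}\label{eq:cutstep}
  \ell_t(z_t)+\kappa\theta_t\ge U_{t+1}+m_t,
\end{equation}
and a \emph{descent} otherwise.
By Lemma~\ref{lem:dil}, there are at most $8T$ dilations.

\emph{Cuts.}
Since $U_{t+1}\le U_t$, we have $\F_{t+1}\subseteq\F_t$.
The values $\Phi(\zeta_t,\Sigma_t)$ are therefore nondecreasing, and they lie in $[0,5T]$ by Lemma~\ref{lem:master}(i).
At a cut, \eqref{eq:cutstep} and constraint $i=t$ of $\F_{t+1}$ give $\ip{a_t}{\zeta_t-\zeta_{t+1}}\ge\norm{a_t}_{\Sigma_{t+1}}$, where $a_t\ne0$.
By Lemma~\ref{lem:cut}, the value rises by at least $1/9$.
So there are at most $45T$ cuts.

\emph{Descents.}
We have $g(\lambda_t)=\ell_t(\lambda_t)\le(1-\theta_t)U_t+\theta_t\ell_t(z_t)$.
At a descent, \eqref{eq:test} holds and \eqref{eq:cutstep} fails, so
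\[
  U_{t+1}\le(1-\theta_t)U_t+\theta_t\bigl(\ell_t(z_t)-m_t\bigr)+\frac{\kappa\theta_t^2}2
  <(1-\theta_t)U_t+\theta_tU_{t+1}-\frac{\kappa\theta_t^2}2 .
\]
That is, $(1-\theta_t)(U_t-U_{t+1})>\kappa\theta_t^2/2$.
In particular $\theta_t<1$, so Lemma~\ref{lem:master}(ii) applies.
Using $V_{t+1}\ge V_t$ and $15^{4/3}<37$, we obtain
\[
  k_t-k_{t+1}\ge\frac{(\theta_tT)^2}{4T}\ge\frac{k_t^{4/3}}{148\,T}.
\]
By convexity of $k\mapsto k^{-1/3}$, this gives $k_{t+1}^{-1/3}-k_t^{-1/3}\ge1/(444T)$.
The sequence $k_t^{-1/3}$ is nondecreasing and stays in $(0,1)$.
So there are at most $444T$ descents.

The three counts add up to $497T<500T-1$, a contradiction.

Since $\sqrt T\,\E_T$ is nonincreasing, $\epsilon\ge128\,\E_T$ holds whenever $T\ge2^{14}N(\epsilon)$.
The last horizon used is thus at most $2^{15}N(\epsilon)$.
A run with horizon $T$ makes at most $1000T+1$ oracle calls, and summing over the doubled horizons completes the proof.
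\end{proof}

\subsection{Analysis of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We build a random instance that hides $H=24(T+1)$ signs, with more of them in the directions of larger singular values.
Random exponential offsets ensure that an oracle call uncovers only a few signs, even after smoothing.

\medskip\noindent\emph{Step 1: the affine pieces.}
Use the right singular vectors of $A$ as coordinates in $\R^p$, and let $\bar\sigma=e_{4H}(A)>0$.
By \eqref{eq:eT}, $\sum_{j:\sigma_j\ge\bar\sigma}\log_{16}(\sigma_j/\bar\sigma)\ge H$.
We can therefore choose $k\le H$ and integers $d_1,\dots,d_k\ge1$ with
\[
  d_1+\dots+d_k=H,\qquad 16^{d_j-1}\le\sigma_j/\bar\sigma .
\]
Set
\[
  \gamma=\frac{R\bar\sigma}{6\sqrt H},\qquad \rho=\frac{\gamma}{128H},\qquad \mu=\frac{M\rho^\nu}{4}.
\]
Then $\mu\gamma$ is at least an absolute constant times $\E_{4H}=\E_{96(T+1)}$.

Consider the $H$ pairs $(j,i)$ with $j\le k$ and $1\le i\le d_j$.
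For each, draw a uniform sign $\xi_{ji}$ and an exponential variable $o_{ji}$ of rate $64d_j/\gamma$, all independently.
Define heights $h_{ji}=16^{d_j-i}\gamma$, slopes $\alpha_i=4^{1-i}$, and centers
\[
  c_{j1}=0,\qquad c_{j,i+1}=c_{ji}-2\xi_{ji}h_{ji}/\alpha_i .
\]
For $u\in\R^p$, put
\[
  P_{ji}(u)=h_{ji}+\xi_{ji}\alpha_i(u_j-c_{ji}),\qquad
  E_{ji}(u)=h_{ji}+\alpha_i|u_j-c_{ji}|,\qquad
  O_{ji}=o_{j1}+\dots+o_{ji}.
\]
Then
\begin{equation}\label{eq:env}
  P_{ji}\le E_{ji},\qquad E_{ji}\ge\gamma,\qquad E_{j,i+1}\le E_{ji}\quad(i<d_j).
\end{equation}
The last inequality holds because $E_{j,i+1}(u)\le h_{ji}/16+h_{ji}/2+\alpha_i|u_j-c_{ji}|/4$.

Let $u^\circ_j=c_{j,d_j+1}$ for $j\le k$, and $u_j^\circ=0$ otherwise.
The moves $2h_{ji}/\alpha_i$ shrink by a factor of $4$ as $i$ increases.
Hence $\xi_{ji}(c_{ji}-u_j^\circ)\ge\frac23\cdot2h_{ji}/\alpha_i$, and so $P_{ji}(u^\circ)\le0$ for every pair.
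Also $|u_j^\circ|\le\frac83h_{j1}\le\frac83\gamma\sigma_j/\bar\sigma$.
Therefore $u^\circ=-A^\top\lambda^\circ$ for some $\lambda^\circ$ with $\norm{\lambda^\circ}\le\frac83\gamma\sqrt H/\bar\sigma\le R/2$.

\medskip\noindent\emph{Step 2: the instance.}
The function $\phi=\max_{j,i}(P_{ji}-O_{ji})$ is convex and $1$-Lipschitz, and $\phi(u^\circ)\le0$.
Let
\[
  F(u)=\min_v\Bigl\{\max\{\phi(v),\gamma/2\}+\frac{\norm{u-v}^2}{2\rho}\Bigr\},
\]
and let $\tilde F$ be the same Moreau envelope of $\phi$ alone.
In both envelopes, the minimizer $v$ lies within distance $\rho$ of $u$.
The value and gradient at $u$ therefore depend only on the restriction of $\phi$ to the closed ball $B(u,\rho)$.
Moreover, $\norm{\nabla F}\le1$, $\nabla F$ is $\rho^{-1}$-Lipschitz, and $\min F=F(u^\circ)=\gamma/2$.

Take $f=(\mu F)^*$, $\X=\dom f$, $b=0$ and $\K=\{0\}$.
The set $\X$ is a polytope in the span of the first $k$ coordinates, and $f$ is a polyhedral function plus a quadratic.
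We have $g(\lambda)=\mu F(-A^\top\lambda)$ and $x^*(\lambda)=\mu\nabla F(-A^\top\lambda)$.
Since $\min\{2,s\}\le2s^\nu$ for $s\ge0$, Assumption~\ref{ass} holds with constant $2\mu\rho^{-\nu}=M/2$.
The point $\lambda^\circ$ is dual optimal, with $g_\star=\mu\gamma/2$.
The point $x=0$ is feasible and $f(0)=-\mu\gamma/2$, so strong duality holds.

\medskip\noindent\emph{Step 3: each call exposes at most three pairs on average.}
Fix the internal randomness of the method, and assume without loss of generality that it makes exactly $T$ calls.
Let $y_1,\dots,y_{T+1}$ be the images under $-A^\top$ of its queries and of its output $\hat\lambda$.

We reveal the instance gradually.
To \emph{expose} a pair is to reveal $o_{ji}$ and $\xi_{ji}$; an exposed pair stays exposed.
At the point $y=y_t$, the \emph{level} of a pair is $v_{ji}=E_{ji}(y)-O_{ji}$.
By \eqref{eq:env},
\begin{equation}\label{eq:levels}
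  v_{j,i+1}\le v_{ji}-o_{j,i+1}.
\end{equation}
Lower a threshold continuously from $+\infty$, and expose each unexposed pair when the threshold meets its level.
Stop when the threshold reaches
\[
  \max_{(j,i)\text{ exposed}}\{P_{ji}(y)-O_{ji}\}-2\rho,
\]
where an empty maximum is $-\infty$.
At that moment this maximum equals $\phi(y)$, and
\begin{equation}\label{eq:hidden}
  P_{ji}(y)-O_{ji}\le v_{ji}<\phi(y)-2\rho\qquad\text{for every unexposed pair}.
\end{equation}
Thus $\phi$ is the maximum of the exposed pieces on $B(y,\rho)$.
The oracle's answer, and with it the next query, is determined by the exposed variables.

By \eqref{eq:levels}, the exposed pairs in each coordinate form an initial segment.
For the first unexposed pair of a coordinate, $E_{ji}$ depends only on exposed signs, and all that has been learned is a lower bound on $o_{ji}$.
Nothing has been learned about later pairs.
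By memorylessness, the excess of $o_{ji}$ over its bound has the original exponential law.
Conditionally on the history of the procedure, these excesses, the later increments and all unexposed signs are therefore independent, with their original laws.

In particular, each newly exposed pair satisfies $P_{ji}(y)=E_{ji}(y)$ with conditional probability at least $1/2$.
The expected number of exposures at $y$, up to and including the first such pair, is at most $2$.
After that pair, the threshold falls by at most $2\rho$.
By \eqref{eq:levels}, the number of further exposures in coordinate $j$ is dominated by a Poisson variable of mean $2\rho\cdot64d_j/\gamma=d_j/H$.
These means sum to $1$.
The expected total number of exposed pairs is thus at most $3(T+1)=H/8$.

\medskip\noindent\emph{Step 4: the dual residual.}
Each $O_{ji}$ has mean at most $\gamma/64$, so the expected number of pairs with $O_{ji}>\gamma/8$ is at most $H/8$.
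Apply Markov's inequality to this count and to the number of exposed pairs.
With probability at least $1/2$, both are below $H/2$.
On this event, some pair with $O_{ji}\le\gamma/8$ is never exposed.
Its level is at least $7\gamma/8$ at every $y_t$, so \eqref{eq:hidden} gives
\begin{equation}\label{eq:high}
  \phi>7\gamma/8\quad\text{on }B(y_t,\rho),\qquad t=1,\dots,T+1.
\end{equation}
Hence $F(y_{T+1})\ge7\gamma/8$, and $g(\hat\lambda)-g_\star\ge3\mu\gamma/8$.
Averaging over the internal randomness, we find a fixed instance on which this holds with probability at least $1/2$.

\medskip\noindent\emph{Step 5: the primal residual.}
Let $v_0\in\ker A$ be a unit vector; it is orthogonal to $\X$.
The function $f$ is Lipschitz on $\X$.
Choose a deterministic $\eta>0$ such that its Lipschitz constant is at most $1/\eta$ with probability at least $9/10$.
Replace the instance by its epigraph form,
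\[
  \X'=\{x+\eta sv_0:\ x\in\X,\ f(x)\le s\le\max\nolimits_\X f\},\qquad f'(x')=\ip{v_0}{x'}/\eta .
\]
The dual function and the optimal value are unchanged.
The oracle now returns $x^*+\eta f(x^*)v_0$, which carries the same information as before.
When the Lipschitz bound holds, Assumption~\ref{ass} holds with constant $\sqrt2\,M/2\le M$.

On the event \eqref{eq:high}, the functions $F$ and $\tilde F$ have the same value and gradient at each $y_t$.
The corresponding minorants therefore satisfy $\ell_t(\lambda^\circ)\le\mu\tilde F(u^\circ)\le\mu\phi(u^\circ)\le0$.
Since $f'$ is linear, a convex combination $\bar x$ of the oracle outputs with weights $\pi_t$ satisfies
\[
  f'(\bar x)+R\norm{A\bar x}\ge f'(\bar x)+\ip{\lambda^\circ}{A\bar x}=-\sum_t\pi_t\ell_t(\lambda^\circ)\ge0=f_\star+\mu\gamma/2 .
\]
The Lipschitz bound and \eqref{eq:high} hold together with probability at least $1/2-1/10>1/3$.
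Averaging again gives a fixed instance that satisfies Assumption~\ref{ass} and on which both lower bounds hold with probability at least $1/3$.
\end{proof}

\end{document}
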